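# Function-Space Regularization Beyond the Kernel Regime with Polylogarithmically Many Context Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Function-space regularizers judge a predictor by its outputs on a small context set. Their usual justification treats the network as a kernel method, which leaves open whether a few outputs can control a model that learns features. We construct a penalty that does so. It uses unlabeled inputs and reads the predictor at adaptively chosen points. For fixed accuracy ε, reference depth L and norm bound B, the number of points is polylogarithmic in the sample size N and independent of the dimension d. For every data distribution and every bounded measurable predictor, the generalization gap under a bounded Lipschitz loss is at most twice the penalty plus O(ε + B√(Ld/N)). On normalized inputs, global minimizers over any sufficiently expressive architecture compete at this rate with all ReLU networks of that depth and norm. We also prove that bounded penalties which tolerate small output perturbations need a budget growing as a power of log d, and we give a problem on which the penalty is consistent while weight decay in the same very deep architecture is not. The guarantees are statistical: we do not show that the objective can be minimized efficiently.

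## 1. Introduction

The complexity of a predictor is a property of the function it computes, yet most regularizers act on its parameters. Several authors have therefore proposed to regularize the function itself (Benjamin et al., 2018; Bietti et al., 2019; Sun et al., 2019; Rudner et al., 2023). Such a penalty could apply to any architecture, provided that it needs few function evaluations per step.

Chen et al. (2022) make this program concrete. They penalize $f(\mathbf X_{\mathcal C})^\top\Theta(\mathbf X_{\mathcal C},\mathbf X_{\mathcal C})^{-1}f(\mathbf X_{\mathcal C})$, where $\Theta$ is the Neural Tangent Kernel (NTK) and the context set $\mathbf X_{\mathcal C}$ holds about ten training inputs. They report gains for convolutional networks and MLP-Mixers. Their theorems, however, take the whole training set as context and require a fully-connected network wide enough to behave like kernel ridge regression. In high dimension, such kernel methods are inefficient even when the target is a single neuron (Ghorbani et al., 2021).

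The central question thus remains: **can a penalty that reads only a few outputs guarantee generalization for an arbitrary model, at the rate that a weight-norm constraint gives to a network that learns features?**

There are two obstacles. First, even a linear model interpolates any $d$ generic points, so fitting a small network to a small set of data points reveals little. Second, a model can memorize its training set while looking simple almost everywhere. Measuring its complexity at typical inputs is therefore not enough.

We answer the question affirmatively. The penalty uses finite differences of $f$ as implicit coordinates for its hidden features, and it searches adaptively for features that it has missed. It then checks that these coordinates are linear in the input and that a small network of them reproduces $f$. The features themselves, which have $d$ entries each, are never reconstructed.

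**Contributions.** On an arbitrary set of $n$ inputs, we construct a penalty that nearly vanishes on ReLU networks with $k$ first-layer units, depth $L$ and norm $B$, and that bounds the distance from any function to this class. It reads $\mathrm{poly}(k,L,B,1/\varepsilon,\log n)$ outputs (Theorem 1). Given unlabeled inputs, this yields a generalization bound for all predictors and distributions (Theorem 2). For normalized inputs, it also yields an oracle inequality against networks of unrestricted width (Corollary 3). Theorem 4 shows that, within our model of penalties, a polylogarithmic budget is necessary and that contexts made of data points need a budget polynomial in $d$. Proposition 5 separates the penalty from weight decay.

## 2. Preliminaries

A *predictor* is a Borel function $f:\mathbb R^d\to[-1,1]$. The loss $\ell(\cdot,y)$ is 1-Lipschitz with values in $[0,2]$. We write $R$ for the risk and $\hat R$ for the empirical risk on $N$ i.i.d. examples. Throughout, $N$ is a power of two, $B\ge1$ and $0<\varepsilon\le 1/2$. The letter $C$ denotes absolute constants. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

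### 2.1. Norm-Bounded Networks

Let $\sigma$ be the ReLU and let clip be the projection onto $[-1,1]$. Let $\mathcal H_k(B)$ consist of the maps on $\mathbb R^k$ of the form

$$h(u)=\mathrm{clip}\big(W^{(L+1)}\sigma(\cdots W^{(2)}\sigma(u))\big),\qquad \prod_{l=2}^{L+1}\|W^{(l)}\|_F\le B,$$

with arbitrary inner widths. These maps are $B$-Lipschitz. Define

$$\mathcal N(B)=\{x\mapsto h(Wx):\ k\ge1,\ h\in\mathcal H_k(B),\ \|W\|_F\le1\}.$$

By rescaling layers, this is exactly the class of networks whose squared parameter norm is at most $(L+1)B^{2/(L+1)}$. We use the following bound, in which the clipping is handled by the contraction inequality.

**Theorem (Adapted from Golowich et al. (2018), Theorem 1)** *For any points $z_1,\dots,z_b$ and independent uniform signs $\epsilon_i$,*

$$\mathbb E\sup_{g\in\mathcal N(B)}\sum_i\epsilon_i g(z_i)\le CB\Big(L\sum_i|z_i|^2\Big)^{1/2}.\tag{1}$$

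When $|x|^2\le d$, a weight-norm constraint therefore gives the rate $B\sqrt{Ld/N}$. This is our benchmark.

### 2.2. Context Penalties

A *pool* is a list $\mathbf X=(x_1,\dots,x_n)$ of inputs with $n=2^J\ge2$. Put $\bar r^2=\frac1n\sum_i|x_i|^2$.

**Definition** A *context penalty with budget $M$* is a randomized procedure that receives a pool, without labels, and black-box access to a predictor $f$. It reads at most $M$ values of $f$, at points of norm at most $M\bar r$. Each point may depend on the values already read. It returns a number in $[0,1]$, whose expectation we denote by $\Omega_{\mathbf X}(f)$.

On a pool, we measure the first layer by the size of its outputs:

$$\mathcal N_{\mathbf X}(k,B)=\Big\{x\mapsto h(Wx):\ h\in\mathcal H_k(B),\ \tfrac1n\textstyle\sum_i|Wx_i|^2\le1\Big\}.$$

For a whitened pool, this constraint is $\|W\|_F\le1$. We set

$$\mathrm{dist}_{\mathbf X}(f)=\inf_{g\in\mathcal N_{\mathbf X}(k,B)}\frac1n\sum_i|f(x_i)-g(x_i)|.$$

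## 3. Function-Space Regularization for Arbitrary Predictors

Our main result shows that a few outputs can certify closeness to a norm-bounded network. It makes no assumption on the pool.

**Theorem 1** *For all $k,L,B,\varepsilon$ and $n$, there is a context penalty with budget $M\le(kLB\varepsilon^{-1}\log_2n)^C$ such that, for every dimension, every pool of size $n$ and every predictor $f$:*

*(a) $\mathrm{dist}_{\mathbf X}(f)\le\Omega_{\mathbf X}(f)+\varepsilon$.*

*(b) If $|f-g|\le1/M$ on the ball of radius $M\bar r$ for some $g\in\mathcal N_{\mathbf X}(k,B)$, then $\Omega_{\mathbf X}(f)\le\varepsilon$.*

**Proof** See Appendices 1.1–1.3. ■

The same class appears in both parts, with no loss in width, depth or norm. The tolerance in (b) allows the model to have a different architecture, since it only has to approximate the reference network.

For learning, form the pool from the $N$ training inputs and $N$ fresh unlabeled inputs. Let $\Omega(f)$ be the expectation of $\Omega_{\mathbf X}(f)$ over the fresh inputs. One call to the procedure gives an unbiased estimate of $\Omega(f)$ with values in $[0,1]$.

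**Theorem 2** *For every data distribution, with probability at least $1-\alpha$ over the training set, all predictors $f$ satisfy*

$$R(f)-\hat R(f)\le2\Omega(f)+2\varepsilon+CB\sqrt{\frac{Ld}{N}}+\sqrt{\frac{8\log(1/\alpha)}{N}}.\tag{2}$$

**Proof** See Appendix 1.4. ■

Here $L$ and $B$ are parameters of the penalty. The depth, width and weights of the trained model play no role.

**Corollary 3** *Suppose that $|x|^2\le d$ almost surely and $\mathbb E xx^\top\preceq\mathbf I$. Use the penalty with $k=\lceil B^2/\varepsilon^2\rceil$ and norm bound $2B$, so that $M\le(LB\varepsilon^{-1}\log_2 2N)^C$. Let $\mathcal F$ be any class of predictors that approximates each member of $\mathcal N(B)$ with $k$ first-layer units to within $1/M$ on the ball of radius $M\sqrt d$. If $\hat f$ minimizes $\hat R+2\Omega$ over $\mathcal F$ up to $\varepsilon$, then*

$$\mathbb E R(\hat f)\le\inf_{g\in\mathcal N(B)}R(g)+C\Big(\varepsilon+B\sqrt{Ld/N}\Big).\tag{3}$$

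**Proof** See Appendix 1.4. ■

Thus $O(B^2Ld/\varepsilon^2)$ labels suffice, as they do under the weight-norm constraint. This holds even if $\mathcal F$ contains every predictor.

### 3.1. Construction and Computational Cost

Let $\gamma_1,\dots,\gamma_n$ be independent standard normals. For a dyadic interval $I\subseteq\{1,\dots,n\}$, put

$$z_I=|I|^{-1/2}\sum_{i\in I}\gamma_ix_i.$$

We call an independent copy of $z_{\{1,\dots,n\}}$ a *Gaussian mixup*. A *pool point* is a uniform draw from $\mathbf X$. For a function $\psi$, define

$$\Delta_{\{i\}}\psi=\psi(\gamma_ix_i)-\gamma_i\psi(x_i),\qquad \Delta_I\psi=\psi(z_I)-\frac{\psi(z_{I'})+\psi(z_{I''})}{\sqrt2},\tag{4}$$

where $I'$ and $I''$ are the halves of $I$. These defects vanish when $\psi$ is linear. A *random interval* is obtained by choosing one of the $J+1$ lengths uniformly, and then a dyadic interval of that length uniformly. The parameters are

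$$T=\lceil(kB/\varepsilon)^2\rceil,\quad q=(J+1)T,\quad \delta=q^{-2},\quad s=q^4,\quad b=Lq^{13},$$

$$\tau=\varepsilon/B,\quad\eta=\delta\tau,\quad\kappa=8\sqrt{\log q}.$$

**Algorithm 1** One run of the penalty (all draws are independent)

1. Draw Gaussian mixups $\xi'_1,\dots,\xi'_s$. Set $\Xi=s^{-1/2}[\xi'_1,\dots,\xi'_s]$ and $\Gamma_0\equiv0$.
2. For $t=1,\dots,T$:
   - Draw a pool point $x^{(t)}$ and a uniform $\lambda_t\in[0,1]$. Set $p_t=(1-\lambda_t)x^{(t)}+\lambda_t\Gamma_{t-1}(x^{(t)})$.
   - Draw Gaussian mixups $\xi_{t,1},\dots,\xi_{t,s}$, and define
   $$\psi_t(z)=\frac1s\sum_{l=1}^s\frac{f(p_t+\tau\xi_{t,l}+\eta z)-f(p_t+\tau\xi_{t,l})}{B\eta}.$$
   - Put $\Psi_t=(\psi_1,\dots,\psi_t)^\top$, $Z_t=s^{-1/2}[\Psi_t(\xi'_1),\dots,\Psi_t(\xi'_s)]$ and
   $$\Gamma_t(z)=\Xi Z_t^\top(Z_tZ_t^\top+\mathbf I)^{-1}\Psi_t(z).$$
3. Let $\Psi=\Psi_T$. Draw pool points $\tilde x_a$ and Gaussian mixups $\tilde\xi_a$ for $a\le b$. Compute
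$$\mathrm{Fit}=\inf_{h\in\mathcal H_k(B),\ \|U\|_F\le1}\ \frac1b\sum_a\big|f(\tilde x_a)-h(U\Psi(\tilde x_a))\big|+B\Big(\sqrt{\tfrac1b\textstyle\sum_a|U\Psi(\tilde\xi_a)|^2}-1\Big)_+.$$
4. Draw a random interval $I$ and weights $\gamma$. Output
$$\omega_0=\mathrm{Fit}+B(J+1)\kappa\sum_{t\le T}|\Delta_I\psi_t|.$$

The final penalty averages independent runs and truncates the result (Appendix 1.3).

The point $\Gamma_t(x)$ is a synthetic input that approximately agrees with $x$ on the features found so far. If $f$ distinguishes the two, then a missing feature is visible on the segment between them, and the next probe $p_{t+1}$ is placed there. Step 3 fits a network to the recovered coordinates. Step 4 prevents these coordinates from memorizing the data.

One run reads $O(Lq^{18})$ outputs. We have not optimized this exponent, and the construction is not meant as a practical method. Each mixup costs $O(nd)$ arithmetic operations but no network evaluation. Step 3 is a non-convex fit whose size does not depend on $d$. With exact input gradients, Step 4 would be unnecessary, but the penalty would lose the tolerance in Theorem 1(b).

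## 4. Related Work

**Function-Space Regularization.** Benjamin et al. (2018) use $L_2$ distances, and Bietti et al. (2019) use bounds on a reproducing kernel Hilbert space (RKHS) norm. Sun et al. (2019), Chen et al. (2022) and Rudner et al. (2023) evaluate kernel penalties on context sets. Wenzel et al. (2026) estimate RKHS norms from samples. Ongie and Parhi (2026) describe the function spaces induced by weight penalties. Training on combinations of inputs originates with mixup (Zhang et al., 2018), which Zhang et al. (2021) analyze within parametric classes. We know of no earlier small-context penalty that attains (3) for arbitrary predictors.

**Property Testing.** The closest results are those of De et al. (2019, 2021), who test dependence on $k$ directions under the Gaussian measure. We borrow their use of smoothed derivatives as implicit coordinates, a form of testing by implicit learning (Diakonikolas et al., 2007). Their 2021 tester for a prescribed class with smoothness parameter $S$ makes $k^{\mathrm{poly}(S/\varepsilon)}$ queries. It is non-adaptive and tolerates arbitrary label noise, which ours does not. Theorem 1 instead covers every finite pool with polynomially many queries. This matters here because a trained predictor depends on the pool.

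Searching between two inputs with different outputs is standard in distribution-free junta testing (Liu et al., 2018). The defects (4) descend from the test of Blum et al. (1993), which Fleming and Yoshida (2020) extend to arbitrary distributions on $\mathbb R^d$ using exact values. Theorem 4(i) is a variant of the active-testing lower bounds of Balcan et al. (2012).

**Approximately Linear Maps.** A logarithmic loss from dyadic summation appears in the theory of quasi-linear maps (Kalton and Peck, 1979). Our lower bound adapts the slowly rotating near-isometries of Matoušková (2002) to an overcomplete training set.

**Generalization in Neural Networks.** Norm-based bounds such as (1) require access to the weights of a specific architecture. We use (1) only for the reference class, together with Maurey's sampling argument (see Barron, 1993). Proposition 5 builds on the observation that representation costs become insensitive to regularity at large depth (Jacot, 2023).

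## 5. Limits of Simpler Regularizers

### 5.1. Smaller Context Sets

The next result applies to every context penalty in the sense of Section 2.2. It does not cover penalties that also inspect parameters or derivatives.

**Theorem 4** *Let $x$ be uniform on $\{\pm1\}^d$, let $y$ be an independent uniform sign, let $\ell(f,y)=|f-y|$, and let $d\le N\le d^{10}$. Consider a context penalty with budget $M$ that satisfies Theorem 1(b) for $L=1$, $k=2$, $B=4$. Suppose that either*

*(i) $M\le d^{1/5}$ and all context points belong to the pool, or*

*(ii) $M\le(\log d)^{1/4}$.*

*Then, as $d\to\infty$, some randomized learning rule returns a predictor with $R(f)=1$, $\mathbb E\hat R(f)\le1/2$ and $\mathbb E\,\Omega(f)\le\varepsilon+o(1)$.*

**Proof** See Appendix 2.1. ■

For small $\varepsilon$ and $N\gg d$, such a penalty cannot satisfy (2). In particular, no constant budget works in all dimensions.

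### 5.2. Weight Decay in Very Deep Networks

Let $\mathcal F_D$ be the clipped bias-free ReLU networks with $D$ weight matrices and arbitrary widths.

**Proposition 5** *Let $d\to\infty$ through powers of two, with $N=d^2$ and $D/\log d\to\infty$. Under the absolute loss, there are distributions for which both of the following hold.*

*(a) With probability tending to one, for every $\zeta\ge0$, every global minimizer of $\hat R(f_\theta)+\zeta|\theta|^2$ over $\mathcal F_D$ has excess risk at least $1/25$.*

*(b) For a penalty with budget $(\log d)^{C}$, every $(1/\log d)$-approximate minimizer of $\hat R+2\Omega$ over $\mathcal F_D$ has expected excess risk $O(1/\log d)$.*

**Proof** See Appendix 2.2. ■

## 6. Conclusion

Given unlabeled inputs, a polylogarithmic number of adaptively chosen outputs can provide the statistical control of a weight-norm constraint, at any fixed accuracy. This requires neither a kernel approximation nor a particular architecture. Within our model, the context points must leave the data and the budget must grow with the dimension. Finding a penalty with the same guarantee that gradient descent can minimize efficiently remains open.

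---

# Supplementary Material

## 1. Proofs and Derivations

Algorithm 1 only forms linear combinations of pool points, so it commutes with linear changes of coordinates. In Appendices 1.1 and 1.2, we restrict to the span of the pool and choose coordinates in which $\frac1n\sum_ix_ix_i^\top=\mathbf I$. A Gaussian mixup $\xi$ is then standard normal, and the constraint in $\mathcal N_{\mathbf X}(k,B)$ becomes $\|W\|_F\le1$. We repeatedly use

$$(kB/\varepsilon)^2\le T\le q,\qquad |\psi_t|\le\rho:=\frac2{B\eta}=\frac{2q^2}{\varepsilon}.$$

### 1.1. Small Penalty Implies Closeness to a Network

**Lemma 1** *Let $|\psi|\le\rho$ and $a=\mathbb E[\psi(\xi)\xi]$. For a random interval $I$,*

$$\frac1n\sum_i|\psi(x_i)-\langle a,x_i\rangle|\le(J+1)\big(\kappa\,\mathbb E|\Delta_I\psi|+4\rho e^{-\kappa^2/8}\big).$$

**Proof** For $i\in I$, let $\beta_{I,i}=\sqrt{|I|}\,\mathbb E[\gamma_i\psi(z_I)]$. For the full interval, $\mathbb E[\gamma_i\mid z_I]=\langle x_i,z_I\rangle/\sqrt n$, so $\beta_{I,i}=\langle a,x_i\rangle$.

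If $i$ lies in the half $I'$ of $I$, then $\gamma_i$ is independent of $z_{I''}$. Hence $\sqrt{|I|}\,\mathbb E[\gamma_i\Delta_I\psi]=\beta_{I,i}-\beta_{I',i}$. At a singleton, $\mathbb E[\gamma_i\Delta_{\{i\}}\psi]=\beta_{\{i\},i}-\psi(x_i)$. Summing over the intervals that contain $i$ gives

$$\langle a,x_i\rangle-\psi(x_i)=\sum_{I\ni i}\sqrt{|I|}\,\mathbb E[\gamma_i\Delta_I\psi].$$

Let $v_I=(\mathbb E[\gamma_i\Delta_I\psi])_{i\in I}$. By Cauchy–Schwarz, the left side of the lemma is at most $\sum_I\frac{|I|}n|v_I|$.

For each fixed $I$, we have $|v_I|=\mathbb E[\bar\gamma\,\Delta_I\psi]$, where $\bar\gamma$ is a unit linear combination of the $\gamma_i$ and hence standard normal. Split according to whether $|\bar\gamma|\le\kappa$. Hölder's inequality and $\|\Delta_I\psi\|_{L^2}\le(1+\sqrt2)\rho$ give

$$|v_I|\le\kappa\,\mathbb E|\Delta_I\psi|+(1+\sqrt2)\rho\,3^{1/4}\big(2e^{-\kappa^2/2}\big)^{1/4}.$$

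A random interval equals $I$ with probability $|I|/(n(J+1))$, which completes the proof. ■

Let $\mathrm{Fit}^*$ be defined like $\mathrm{Fit}$, with the two batch averages replaced by the pool average and the expectation over $\xi$. Taking $U=0$ shows that both quantities lie in $[0,1]$.

**Lemma 2** *Conditionally on $\Psi$, $\mathbb E|\mathrm{Fit}-\mathrm{Fit}^*|\le C\varepsilon$.*

**Proof** We bound the difference of the two objectives uniformly over $(h,U)$. We have $|\Psi|\le\sqrt T\rho$. Symmetrization, contraction and (1) bound the expected uniform deviation of the first term by $CB\rho\sqrt{LT/b}$.

The map $v\mapsto(\sqrt v-1)_+$ is 1-Lipschitz and $\|U\|_F\le1$. So the second term deviates by at most $B$ times the Frobenius error of the empirical second-moment matrix of $\Psi(\xi)$. That error has mean at most $T\rho^2/\sqrt b$.

The total is at most $CB\varepsilon^{-2}q^{-3/2}\le C\varepsilon$. ■

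Fix $\Psi$ and let $A=\mathbb E[\Psi(\xi)\xi^\top]$. For an admissible pair $(h,U)$, Bessel's inequality gives $\|UA\|_F^2\le\mathbb E|U\Psi(\xi)|^2$. Set $W=UA/\max(1,\|UA\|_F)$. Then $h(W\cdot)\in\mathcal N_{\mathbf X}(k,B)$, and

$$\frac1n\sum_i|h(Wx_i)-h(U\Psi(x_i))|\le B(\|UA\|_F-1)_++\frac Bn\sum_i|\Psi(x_i)-Ax_i|.$$

Take the infimum over $(h,U)$ and apply Lemma 1 to each coordinate of $\Psi$:

$$\mathrm{dist}_{\mathbf X}(f)\le\mathrm{Fit}^*+B(J+1)\kappa\sum_t\mathbb E\big[|\Delta_I\psi_t|\mid\Psi\big]+4B\rho q^{-7}.$$

The last term is at most $C\varepsilon$. Averaging over $\Psi$ and using Lemma 2 yields

$$\mathrm{dist}_{\mathbf X}(f)\le\mathbb E\omega_0+C\varepsilon.\tag{5}$$

### 1.2. Networks Have Small Penalty

Let $g=h(W\cdot)\in\mathcal N_{\mathbf X}(k,B)$, and suppose that $|f-g|\le\varepsilon\delta^2/2$ everywhere. We prove that

$$\mathbb E\omega_0\le C\varepsilon.\tag{6}$$

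Write $W=W_0V$, where $V$ has at most $k$ orthonormal rows and $\|W_0\|_F\le1$. Pool points and Gaussian mixups both satisfy $\mathbb E|Vz|^2\le k$.

Let $G(p)=\mathbb E g(p+\tau\xi)$. It depends only on $Vp$, is $B$-Lipschitz, and satisfies $|G-g|\le B\tau=\varepsilon$. Gaussian integration by parts gives $\|\nabla^2G\|\le B/\tau$. Write $\nabla G(p_t)=BV^\top a_t$, so that $|a_t|\le1$, and let $A_t$ have rows $a_1,\dots,a_t$.

**Accuracy of the Finite Differences.** Suppose that $(p_t,z)$ is independent of $(\xi_{t,l})_l$. This holds at every point where the algorithm evaluates $\psi_t$. Then

$$\mathbb E\big[(\psi_t(z)-\langle a_t,Vz\rangle)^2\mid p_t,z\big]^{1/2}\le2\delta(1+|Vz|^2).\tag{7}$$

Indeed, replacing $f$ by $g$ changes $\psi_t$ by at most $\delta$. The resulting summands are conditionally i.i.d. and bounded by $|Vz|$, so their average has standard deviation at most $\delta|Vz|$. Their mean is $(G(p_t+\eta z)-G(p_t))/(B\eta)$. By Taylor's theorem, it is within $\delta|Vz|^2/2$ of $\langle a_t,Vz\rangle$. Adding the three errors proves (7).

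Linear functions have zero defect, and at each length the average of $\mathbb E|Vz_I|^2$ over the intervals is at most $k$. Hence (7) gives $\mathbb E|\Delta_I\psi_t|\le Ck\delta$. The second term of $\omega_0$ therefore has mean at most

$$CBk\kappa/q\le C\varepsilon\kappa/\sqrt q\le C\varepsilon.$$

By Lemma 2, it remains to show that $\mathbb E\,\mathrm{Fit}^*\le C\varepsilon$.

**The Synthetic Inputs.** Put $Y=V\Xi$ and $H=YY^\top$. A Gaussian second-moment calculation gives $\mathbb E\|H-\mathbf I\|_F^2\le2k^2\delta^2$. The event $\mathcal E=\{\|H-\mathbf I\|\le1/2\}$ thus fails with probability at most $C\varepsilon$. Since $\mathrm{Fit}^*\le1$, we may restrict to $\mathcal E$.

For a matrix $Z$, write $Z^\sharp=Z^\top(ZZ^\top+\mathbf I)^{-1}$. Then $\|Z^\sharp\|\le1/2$. The identity

$$Z^\sharp-\bar Z^\sharp=(Z^\top Z+\mathbf I)^{-1}\big[(Z-\bar Z)^\top+Z^\top(\bar Z-Z)\bar Z^\top\big](\bar Z\bar Z^\top+\mathbf I)^{-1}$$

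shows that $\|Z^\sharp-\bar Z^\sharp\|\le\frac54\|Z-\bar Z\|$. Define

$$S_t=Y(A_tY)^\sharp A_t=HA_t^\top(A_tHA_t^\top+\mathbf I)^{-1}A_t,\qquad e_t(z)=|V\Gamma_t(z)-S_tVz|,$$

with $S_0=0$. On $\mathcal E$,

$$e_t(z)\le C|\Psi_t(z)-A_tVz|+C\sqrt T\,\|Z_t-A_tY\|\,|Vz|.$$

By (7), $\mathbb E\|Z_t-A_tY\|_F^2\le CTk^2\delta^2$. For each fixed $z$, it follows that

$$\mathbb E[1_{\mathcal E}\,e_t(z)^2]^{1/2}\le CTk\delta(1+|Vz|^2).$$

Also $Tk^2\delta\le\varepsilon/B$. So, for a fresh pool point $x$ and a fresh Gaussian mixup $\xi$,

$$\mathbb E[1_{\mathcal E}\,e_t(x)]\le C\varepsilon/B,\qquad \mathbb E[1_{\mathcal E}\,e_t(\xi)^2]^{1/2}\le C\varepsilon/B.\tag{8}$$

**The Probes Find the Relevant Features.** We use a potential argument of the kind familiar from recursive least squares. Let $Q_t=(H^{-1}+A_t^\top A_t)^{-1}$, with $Q_0=H$. The Woodbury identity gives $\mathbf I-S_t=Q_tH^{-1}$. On $\mathcal E$, we have $Q_t\preceq\frac32\mathbf I$, so

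$$\operatorname{tr}Q_{t-1}-\operatorname{tr}Q_t=\frac{|Q_{t-1}a_t|^2}{1+a_t^\top Q_{t-1}a_t}\ge\frac25|Q_{t-1}a_t|^2.$$

Summing over $t$ gives

$$\sum_{t\le T}|Q_{t-1}a_t|^2\le4k.\tag{9}$$

Let $D_t=|G(x^{(t)})-G(\Gamma_{t-1}(x^{(t)}))|$. The probe $p_t$ is uniform on the segment between these two arguments. On $\mathcal E$, the fundamental theorem of calculus therefore gives

$$\begin{aligned}D_t&\le B\,\mathbb E_{\lambda_t}\big|\langle a_t,Vx^{(t)}-V\Gamma_{t-1}(x^{(t)})\rangle\big|\\&\le2B\,\mathbb E_{\lambda_t}|Q_{t-1}a_t|\,|Vx^{(t)}|+Be_{t-1}(x^{(t)}).\end{aligned}$$

By Cauchy–Schwarz, (8) and (9),

$$\frac1T\sum_t\mathbb E[1_{\mathcal E}D_t]\le\frac{2B}T\sqrt{4k}\sqrt{Tk}+C\varepsilon\le C\varepsilon.\tag{10}$$

**A Good Fit.** For $0\le t<T$, let $U_t$ be $W\Xi Z_t^\sharp$ padded with zero columns, with $U_0=0$. On $\mathcal E$, we have $\|U_t\|_F\le\|Y\|/2\le1$, so $(h,U_t)$ is admissible. Moreover, $h(U_t\Psi(z))=g(\Gamma_t(z))$. We bound $\mathrm{Fit}^*$ by the average of its objective over these $T$ pairs.

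The point $x^{(t+1)}$ is uniform on the pool and independent of $(\Gamma_t,\mathcal E)$. So the first term of the objective, restricted to $\mathcal E$, has mean at most $3\varepsilon+\mathbb E[1_{\mathcal E}D_{t+1}]$. Its average over $t$ is at most $C\varepsilon$ by (10).

For the second term, $H^{-1/2}S_tH^{1/2}$ is a positive semidefinite contraction. On $\mathcal E$, this gives $\|S_t\|\le\|H^{1/2}\|\|H^{-1/2}\|\le1+2\|H-\mathbf I\|$. Consequently,

$$\big(\mathbb E_\xi|U_t\Psi(\xi)|^2\big)^{1/2}\le1+2\|H-\mathbf I\|+\big(\mathbb E_\xi e_t(\xi)^2\big)^{1/2}.$$

By (8), the second term has mean at most $CBk\delta+C\varepsilon\le C\varepsilon$ on $\mathcal E$. This proves (6).

### 1.3. Completion of the Proof of Theorem 1

In this section, "polynomial" means at most $(Lq)^C$.

For every $f$, $\|\omega_0\|_{L^2}\le1+3Bq\kappa\rho$. Average polynomially many independent runs, so that the standard deviation is at most $\varepsilon$, and return the minimum of the average and 1. The result has mean between $\min(1,\mathbb E\omega_0)-\varepsilon$ and $\mathbb E\omega_0$. Since $\mathrm{dist}_{\mathbf X}(f)\le1$, both (5) and (6) persist.

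Return to the original coordinates. All pool points and mixups can be drawn before $f$ is read. There are polynomially many, and each has mean squared norm at most $2\bar r^2$. By Markov's inequality, with probability at least $1-\varepsilon$ all their norms are bounded by a polynomial times $\bar r$. If this fails, return 0 without reading $f$. This lowers the mean by at most $\varepsilon$.

Otherwise, $|\Gamma_t(z)|\le\sqrt T\rho\max_l|\xi'_l|$ for every $f$ and $z$. Every context point thus has norm at most a polynomial times $\bar r$.

Choose a polynomial $M\ge2/(\varepsilon\delta^2)$ that also bounds this radius factor and the number of reads. Values of $f$ outside the ball of radius $M\bar r$ are never read, so in (b) we may replace them by those of $g$. We obtain (a) and (b) with $C\varepsilon$ in place of $\varepsilon$. Running the construction with $\varepsilon/C$ completes the proof. ■

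### 1.4. Generalization Error Bound

**Proof of Theorem 2** For the analysis only, give the fresh inputs labels from the data distribution. Let $\hat R'$ be their empirical risk, and let $\mathbb E'$ denote expectation over them. Put

$$\Lambda=\sup_{g\in\mathcal N_{\mathbf X}(k,B)}\big(\hat R'(g)-\hat R(g)\big).$$

The Lipschitz property gives $\hat R'(f)-\hat R(f)\le2\,\mathrm{dist}_{\mathbf X}(f)+\Lambda$. By Theorem 1(a), every $f$ satisfies

$$R(f)-\hat R(f)\le2\Omega(f)+2\varepsilon+\mathbb E'\Lambda.\tag{11}$$

Exchange the $i$-th training and fresh examples with probability $1/2$, independently for each $i$. This changes neither the class $\mathcal N_{\mathbf X}(k,B)$ nor the law of $\Lambda$.

Condition on the pairs. In whitened coordinates, the class lies in $\mathcal N(B)$ and $\sum_i|x_i|^2\le2Nd$. Contraction and (1) bound the conditional mean of $\Lambda$ by $\mu_0=CB\sqrt{Ld/N}$. One exchange changes $\Lambda$ by at most $4/N$. For $\lambda>0$, Jensen's and McDiarmid's inequalities give

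$$\mathbb E e^{\lambda\mathbb E'\Lambda}\le\mathbb E e^{\lambda\Lambda}\le e^{\lambda\mu_0+2\lambda^2/N}.$$

The Chernoff bound and (11) yield (2). ■

**Proof of Corollary 3** Fix $g\in\mathcal N(B)$. Let $w_j$ be the rows of its first layer and $v_j$ the columns of $W^{(2)}$. Put $c=\sum_j|v_j||w_j|\le\|W^{(2)}\|_F$. If $c=0$, then $g=0$ and we take $g_k=0$.

Otherwise, sample $k$ indices independently with probabilities $|v_j||w_j|/c$. Give each sampled unit the row $w_j/(|w_j|\sqrt k)$ and the column $cv_j/(|v_j|\sqrt k)$. The resulting network lies in $\mathcal N(B)$. Its second pre-activation is an unbiased estimate of the original one. Since $\mathbb Exx^\top\preceq\mathbf I$, its mean squared error is at most $c^2/k$. Some realization $g_k=h(W\cdot)$ therefore satisfies $\mathbb E|g-g_k|\le B/\sqrt k\le\varepsilon$.

Choose $f_0\in\mathcal F$ within $1/M\le\varepsilon$ of $g_k$ on the ball of radius $M\sqrt d$. The variable $|Wx|^2$ has mean at most 1 and variance at most $d$. Its pool average exceeds 4 with probability at most $\sqrt{d/N}$. Outside this event, $g_k\in\mathcal N_{\mathbf X}(k,2B)$. Theorem 1(b) then gives $\mathbb E\,\Omega(f_0)\le\varepsilon+\sqrt{d/N}$.

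Taking expectations in (11) and using the near-optimality of $\hat f$,

$$\mathbb ER(\hat f)\le R(f_0)+2\mathbb E\,\Omega(f_0)+3\varepsilon+CB\sqrt{Ld/N}.$$

Since $R(f_0)\le R(g)+2\varepsilon$, this proves (3). ■

## 2. Proofs of the Lower Bounds

### 2.1. Memorization That Small Contexts Cannot Detect

**Lemma 3** *Let two centered Gaussian processes on a countable set have covariances $K_0\succeq v\mathbf I$ and $K_1$, with entries differing by at most $\beta$. If $m^2\beta/v\le1/2$, then the output laws of any procedure that adaptively reads $m$ values are within total variation $m\sqrt{\beta/v}$.*

**Proof** We may assume that the procedure is deterministic and reads $m$ distinct points. A transcript $u\in\mathbb R^m$ determines the points read. By the chain rule, its density under process $j$ is the centered Gaussian density at $u$ whose covariance $K_j(u)$ is $K_j$ restricted to those points.

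Write $K_1(u)=K_0(u)^{1/2}(\mathbf I+E)K_0(u)^{1/2}$. Then $\|E\|\le m\beta/v\le1/2$. The log-ratio of the density under process 0 to that under process 1 is therefore at most

$$(m\beta/v)\big(m/2+u^\top K_0(u)^{-1}u\big).$$

Under process 0, the quadratic form is the sum of $m$ squared standardized innovations, so it has mean $m$. The relative entropy is at most $2m^2\beta/v$. Pinsker's inequality completes the proof. ■

**Proof of Theorem 4** Put $u_i=x_i/\sqrt d$ and $\mu=d^{-0.45}$. By Hoeffding's inequality, with probability $1-o(1)$ we have $|\langle u_i,u_j\rangle|\le\mu$ for all $i\ne j$ in the pool. Condition on such a pool. The learning rules below return zero if the training inputs violate this condition.

Let $w$ be a centered Gaussian vector with covariance $\mathbf I/d$. The pool average of $\langle w,x_i\rangle^2$ has mean 1 and variance at most $2/n+2\mu^2$. It is thus at most 4 with probability $1-o(1)$, and then $\mathrm{clip}\langle w,\cdot\rangle\in\mathcal N_{\mathbf X}(2,4)$.

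For $i\le N$, set $c_i=y_i|\gamma_i|$ with independent standard normals $\gamma_i$. Given the pool, the $c_i$ are i.i.d. standard normal. Also $\mathbb E|\mathrm{clip}(c_i)-y_i|=1-\mathbb E\min(|\gamma_i|,1)<0.4$. Every predictor has risk 1.

*Case (i).* Let $f$ equal $\mathrm{clip}(c_i)$ at the training inputs, independent clipped standard normals at the other vertices of the cube, and zero elsewhere. Before clipping, its covariance on the pool is $\mathbf I$. That of $\langle w,\cdot\rangle$ differs by at most $\mu$ entrywise. Since $M^2\mu\to0$, Lemma 3 and property (b) give $\mathbb E\,\Omega(f)\le\varepsilon+o(1)$.

*Case (ii).* We build a near-isometry that sends the training inputs to new orthogonal directions. For a unit vector $u$ and $i\le N$, put

$$\alpha_i=\langle u,u_i\rangle,\qquad\phi_i=\frac\pi2\Big(1+\frac{8\log|\alpha_i|}{\log d}\Big)_+,$$

with $\phi_i=0$ when $\alpha_i=0$. Define

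$$\Phi(u)=\Big(u+\sum_i\alpha_i(\cos\phi_i-1)u_i,\ (\alpha_i\sin\phi_i)_{i\le N}\Big)\in\mathbb R^d\times\mathbb R^N,$$

and extend $\Phi$ by positive homogeneity.

The angle $\phi_i$ is nonzero only on $S=\{i:|\alpha_i|>d^{-1/8}\}$. In particular, $\Phi(u_i)$ is the $i$-th basis vector of the second factor. Any index set $S_0$ satisfies $\sum_{S_0}\alpha_i^2\le1+|S_0|\mu$. For large $d$, this implies $|S|\le2d^{1/4}$.

Let $u'$ be another unit vector, with corresponding $\alpha',\phi',S'$. Both $\sum\alpha_i^2$ and $\sum\alpha_i'^2$ over $S\cup S'$ are at most 2. Expanding the inner product gives

$$\langle\Phi(u),\Phi(u')\rangle-\langle u,u'\rangle=\sum_{i\in S\cup S'}\alpha_i\alpha'_i\big(\cos(\phi_i-\phi'_i)-1\big)+r.$$

The off-diagonal remainder satisfies $|r|\le\mu\sum_S|\alpha_i|\sum_{S'}|\alpha'_j|\le4d^{-0.2}$. For the nonzero terms of the sum,

$$|\phi_i-\phi'_i|\le\frac{4\pi\big|\log|\alpha_i/\alpha'_i|\big|}{\log d},\qquad|\alpha_i\alpha_i'|\log^2|\alpha_i/\alpha_i'|\le\alpha_i^2+\alpha_i'^2.$$

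It follows that, for all $u$ and $u'$,

$$|\langle\Phi(u),\Phi(u')\rangle-\langle u,u'\rangle|\le C|u||u'|/\log^2d.\tag{12}$$

On the grid $d^{-2}\mathbb Z^d$, let $\chi_z$ be i.i.d. centered normals of variance $v=(\log d)^{-3/4}$. Define

$$F_0(z)=\langle w,z\rangle+\chi_z,\qquad F_1(z)=\big\langle(\sqrt d\,w,c),\Phi(z/\sqrt d)\big\rangle+\chi_z.$$

By (12), their covariances on the ball of radius $M\sqrt d$ differ by at most $CM^2/\log^2d$. Since $M^4/(v\log^2d)\to0$, Lemma 3 shows that $M$ reads distinguish them with advantage $o(1)$.

Now truncate each $\chi_z$ to $[-1/(2M),1/(2M)]$. The noise at a newly read point is independent of the past. So truncation alters a transcript with probability at most $2M\exp(-1/(8M^2v))=o(1)$.

Let $f_j(x)=\mathrm{clip}\,F_j([x])$, where $[x]$ rounds each coordinate toward zero on the grid. Then

$$|f_0-\mathrm{clip}\langle w,\cdot\rangle|\le1/(2M)+|w|d^{-3/2}\le1/M$$

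with probability $1-o(1)$. Property (b) and the comparison above give $\mathbb E\,\Omega(f_1)\le\varepsilon+o(1)$.

Finally, $f_1$ depends only on the training set and independent randomness. At the training inputs, $F_1(x_i)=c_i+\chi_{x_i}$. Hence $\mathbb E\hat R(f_1)\le0.4+o(1)$. ■

### 2.2. Inconsistency of Weight Decay

**Proof of Proposition 5** The rows of the Sylvester–Hadamard matrix form a subgroup of $\{\pm1\}^d$ whose elements have first coordinate 1. Let $x$ be uniform on a union of $d$ distinct cosets, half with each sign of the first coordinate $x[1]$. The support has $N=d^2$ points, $|x|^2=d$, and $\mathbb Exx^\top=\mathbf I$.

Put $g(x)=\sigma(x[1])$. Let $y=g(x)$ with probability $3/4$, and let $y=1-g(x)$ otherwise. By the triangle inequality,

$$R(f)-R(g)\ge\tfrac12\mathbb E|f-g|.\tag{13}$$

Thus $g$ is optimal. It lies in $\mathcal N(1)$ for $L=1$, and $\mathcal F_D$ contains all networks with one hidden layer. Part (b) follows from Corollary 3 with $\varepsilon=1/\log d$.

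For (a), let $\Pi(\theta)$ be the product of the Frobenius norms of the layers. Then $|\theta|^2\ge D\,\Pi(\theta)^{2/D}$, with equality after rescaling the layers.

On the cube, the indicator of a vertex $z$ is $\sigma(\langle z,x\rangle-(d-1)|x[1]|)$. A nonnegative scalar passes through further layers using weights equal to 1. So every $\{0,1\}$-valued function on the support is realized with $\Pi\le d^C$. This includes the majority-label function, which minimizes $\hat R$ among all predictors.

Let $\theta$ minimize the weight-decay objective. If $\Pi(\theta)\le1/d$, then $|f_\theta|\le d^{-1/2}$ on the support, and (13) gives excess risk at least $1/4-o(1)$.

Otherwise, comparison with the zero network gives $\zeta Dd^{-2/D}\le1$. Comparison with the rescaled majority-label network then gives, uniformly in $\zeta$,

$$\hat R(f_\theta)-\min_f\hat R(f)\le\zeta D\big(d^{2C/D}-d^{-2/D}\big)\le d^{2(C+1)/D}-1=o(1).$$

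Consider the support points that occur exactly once in the training set and carry a flipped label. Their fraction has mean tending to $1/(4e)$, and it concentrates by bounded differences. By the last display, the sum of $|f_\theta-y|$ over these points is $o(N)$. Hence $\mathbb E|f_\theta-g|\ge1/(4e)-o(1)$ with probability tending to one. By (13), the excess risk is at least $1/(8e)-o(1)>1/25$. ■
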